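# The price of a stable subspace in least squares approximation with general dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares approximation in a $d$-dimensional space $\mathcal V$ from $n$ independent points whose distribution cannot be chosen. The sample size required for stability can then be arbitrarily large. Trunschke and Nouy asked for a subspace of $\mathcal V$ that is stable with high probability and still approximates a given regularity class well. We give matching upper and lower bounds for this problem, for uniformly distributed points and the Sobolev classes $W^{s,q}([0,1]^m)$ with $s\in\mathbb N$ and $2\le q\le\infty$.

For $q=2$ the results read as follows. Every $\mathcal V$ contains a stable subspace whose error on the Sobolev unit ball is at most a constant multiple of the best approximation error in $\mathcal V$, plus $\mathcal O((\min\{d,\sqrt n\}/n)^{s/m})$. The selection uses full knowledge of $\mathcal V$, but no assumption on its Christoffel function. We construct dictionaries for which this order cannot be improved. This remains true when the subspace may depend on the sample points (but not on the function values), and when stability is waived and only the least squares error counts. For dictionaries with the optimal rate $d^{-s/m}$ and $n\ge d\ln(ed)$, order $d^2$ points are sufficient, and in the worst case necessary, for a stable subspace to retain this rate.

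**Key words.** least squares, subspace selection, Christoffel function, lower bounds

**AMS subject classifications.** 41A25 · 41A46 · 60B20 · 62J05 · 65Y20

## 1 Introduction

The stability of least squares approximation from random points is usually controlled through the supremum of the inverse Christoffel function [CDL13]. For a general dictionary this supremum may be huge or infinite. Optimal sampling removes the difficulty by changing the distribution of the points [CM17], and the required density can be estimated iteratively [TN24, HA25].

Often, however, the points are given, or sampling from the optimal density is intractable. Trunschke and Nouy show that subsampling a given pool of points is no general remedy [TN24, Appendix C]. In their concluding discussion they suggest another one. The functions that cause instability tend to be peaked, and peaked functions should matter little for approximating smooth ones. One could therefore discard them and solve the least squares problem in a subspace. They leave open how to select a subspace that is stable with high probability while controlling the error on a whole regularity class [TN24, Section 5].

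This paper determines how much such a selection can achieve.

### 1.1 Contributions and Structure

For the class $W^{s,q}([0,1]^m)$ with $s\in\mathbb N$ and $2\le q\le\infty$, define
$$
r:=\frac sm,\qquad a:=r+\frac12-\frac1q,\qquad \theta:=1+\frac ra\in(1,2],\qquad
\Delta(n,d):=\Big(\frac{\min\{d,n^{1/\theta}\}}{n}\Big)^{a}.
$$
Note that $\Delta(n,d)\le n^{-r/\theta}$ for every $d$, and that $\theta=2$ when $q=2$. We show that, for uniformly distributed points, $\Delta(n,d)$ is the worst-case order of the additional error caused by subspace selection.

Section 2 contains the constructions. Theorem 2 gives a simple selection rule that is valid for every probability measure. Proposition 4 refines this rule for Sobolev classes. Proposition 5 provides dictionaries in which every subspace with good approximation properties is unstable.

Section 3 derives the main results. Theorem 7 shows that every $d$-dimensional space has a stable subspace with additional error $\mathcal O(\Delta(n,d))$. Theorem 8 gives the matching lower bound, both for stable subspaces and for the least squares error itself. There is no logarithmic gap. Theorem 9 treats dictionaries that attain the optimal rate $d^{-r}$. It determines the worst-case error of their best stable subspace for all $n\ge d\ln(ed)$. In this range the rate is retained precisely when $n\gtrsim d^\theta$.

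Thus subspace selection removes all dependence on the Christoffel function, but it cannot reach the $\mathcal O(d\ln d)$ sample size of optimal sampling. Section 4 discusses the scope of these results.

### 1.2 Setting and related work

**Least squares approximation.** Let $\rho$ be a probability measure on $\mathcal X$, and let $x_1,\dots,x_n\sim\rho$ be independent. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\rho)$, and
$$
(v,w)_n:=\frac1n\sum_{i=1}^n v(x_i)w(x_i),\qquad \|v\|_n^2:=(v,v)_n .
$$
A further subscript restricts these quantities to a set, so that $\|v\|_A=\|v\chi_A\|$ and $\|v\|_{n,A}=\|v\chi_A\|_n$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|_2$.

The orthogonal projection onto a closed subspace $\mathcal V$ is $P_{\mathcal V}$, and $\operatorname{dist}(u,\mathcal V)=\|u-P_{\mathcal V}u\|$. For a finite-dimensional space $\mathcal W$, we denote by $u_{\mathcal W,n}$ the minimiser of $\|u-w\|_n$ over $w\in\mathcal W$. If there are several, we take the one of least norm.

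**Error bounds.** Fix $\delta,p\in(0,1)$ throughout. We call $\mathcal W$ *stable* for the given sample if
$$
(1-\delta)\|w\|^2\le\|w\|_n^2\qquad\text{for all }w\in\mathcal W. \tag{1}
$$
In this case $\|u-u_{\mathcal W,n}\|^2\le\operatorname{dist}(u,\mathcal W)^2+(1-\delta)^{-1}\|u-P_{\mathcal W}u\|_n^2$, see [CM17]. Suppose that $\mathcal W$ does not depend on the sample and is stable with probability at least $1-p$. Markov's inequality then shows, for each fixed $u$ and with probability at least $1-2p$, that
$$
\|u-u_{\mathcal W,n}\|^2\le\Big(1+\frac1{(1-\delta)p}\Big)\operatorname{dist}(u,\mathcal W)^2. \tag{2}
$$

**Sample size bounds.** Let $b$ be a vector of orthonormal basis functions of $\mathcal V$. The inverse Christoffel function is
$$
\mathfrak K_{\mathcal V}(x):=|b(x)|^2=\sup\{v(x)^2: v\in\mathcal V,\ \|v\|\le1\},
$$
and its integral is $d=\dim\mathcal V$. The space $\mathcal V$ is stable with high probability once $n$ is a large multiple of $\|\mathfrak K_{\mathcal V}\|_\infty\ln(ed)$ [CDL13]. Boundedness of $\mathfrak K_{\mathcal V}$ can be replaced by moment or small-ball conditions [KM15, Oli16]. Without any such condition, no bound in terms of $d$ exists, as step functions with small supports show [TN24, Appendix B].

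**Regularisation and truncation.** Truncated singular value decompositions for redundant dictionaries are analysed in [AH19], and the associated regularised Christoffel function in [HH25]. These error bounds involve the size of the expansion coefficients. For bounded $u$ and arbitrary $\mathcal V$, clipping the values of the least squares estimate gives an additive error of order $\sqrt{d\ln(n)/n}$ [GKKW02, Theorem 11.3], and the logarithm can be removed [MVZ21]. These estimators leave the space $\mathcal V$, and the additive term does not improve with the smoothness of $u$. We are not aware of earlier bounds for the best stable subspace of an arbitrary space.

**Regularity classes.** In all statements involving smoothness, $\mathcal X=[0,1]^m$, $\rho$ is the Lebesgue measure, $s\in\mathbb N$ and $2\le q\le\infty$. The norm of $W^{s,q}$ is $\|\cdot\|_{s,q}$, its unit ball is $\mathcal F$, and $\operatorname{dist}(\mathcal F,\mathcal V):=\sup_{u\in\mathcal F}\operatorname{dist}(u,\mathcal V)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $m,s,q,\delta,p$, and on the parameter $L$ where it occurs.

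A *dyadic volume* is a number $2^{-mi}$ with $i\in\mathbb N_0$. Let $\mathcal P$ be the space of polynomials of degree at most $2s$ in each variable. By scaling, there is $C_0=C_0(m,s)$ such that on every cube $Q$
$$
\|\pi\|_{L^\infty(Q)}^2\le C_0\,\rho(Q)^{-1}\|\pi\|_Q^2\qquad\text{for all }\pi\in\mathcal P. \tag{3}
$$
For every family $\mathcal Q$ of disjoint dyadic cubes, the Bramble–Hilbert lemma and Hölder's inequality give
$$
\Big(\sum_{Q\in\mathcal Q}\min_{\deg\pi<s}\|u-\pi\|_Q^2\Big)^{1/2}
\lesssim\Big(\sup_{Q\in\mathcal Q}\rho(Q)\Big)^{r}\Big(\sum_{Q\in\mathcal Q}\rho(Q)\Big)^{a-r}\|u\|_{s,q}. \tag{4}
$$
Let $\mathcal S_h$ consist of the functions that agree with an element of $\mathcal P$ on each dyadic cube of volume $h$. Then
$$
\dim\mathcal S_h\le\|\mathfrak K_{\mathcal S_h}\|_\infty\le C_0/h\qquad\text{and}\qquad\operatorname{dist}(\mathcal F,\mathcal S_h)\lesssim h^r. \tag{5}
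$$

## 2 Selection of a subspace

We cannot look for a subspace with a bounded inverse Christoffel function. Suppose, for example, that $\mathcal V=\operatorname{span}\{1+g\}$, where $g$ is unbounded and $\|g\|$ is tiny. The only such subspace is $\{0\}$, although $\mathcal V$ approximates constants very well. Instead, we keep the part of $\mathcal V$ that lies close to a well-behaved reference space.

### 2.1 Selection by a reference space

The first lemma is an elementary fact about principal angles. Compare their use in [BCD+17].

**Lemma 1.** *Let $\mathcal V$ be a finite-dimensional subspace and $\mathcal U$ a closed subspace of $L^2(\rho)$, and let $\tau\in(0,1)$.*

1. *There is a subspace $\mathcal W\subseteq\mathcal V$ such that, for all $w\in\mathcal W$ and $u\in L^2(\rho)$,*
$$
\operatorname{dist}(w,\mathcal U)\le\tau\|w\|,\qquad
\operatorname{dist}(u,\mathcal W)\le(1+\tau^{-1})\operatorname{dist}(u,\mathcal V)+\tau^{-1}\operatorname{dist}(u,\mathcal U).
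$$
2. *For all $u\in L^2(\rho)$ we have $\operatorname{dist}(u,P_{\mathcal V}\mathcal U)\le\operatorname{dist}(u,\mathcal V)+\operatorname{dist}(u,\mathcal U)$.*

*Proof.* Diagonalise the quadratic form $v\mapsto\operatorname{dist}(v,\mathcal U)^2$ in an orthonormal basis of $\mathcal V$. Let $\mathcal W$ be spanned by the eigenvectors with eigenvalue at most $\tau^2$. The first inequality is then clear. For $v=P_{\mathcal V}u$ we have
$$
\tau\|v-P_{\mathcal W}v\|\le\operatorname{dist}(v,\mathcal U)\le\operatorname{dist}(u,\mathcal V)+\operatorname{dist}(u,\mathcal U),
$$
which gives the second. Part 2 follows from $u-P_{\mathcal V}P_{\mathcal U}u=(u-P_{\mathcal V}u)+P_{\mathcal V}(u-P_{\mathcal U}u)$. ∎

To prove stability we use the pointwise inequality
$$
v^2\ \ge\ v^2-(v-\Pi v)^2=2v\,\Pi v-(\Pi v)^2, \tag{6}
$$
where $\Pi$ is the projection onto a space of bounded functions. Each term on the right contains a bounded factor, so its sample mean concentrates even when that of $v^2$ does not.

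**Theorem 2.** *Let $\rho$ be any probability measure, and let $\mathcal U,\mathcal V\subseteq L^2(\rho)$ be finite-dimensional. If*
$$
n\ge\frac{16}{\delta^2p}\,\|\mathfrak K_{\mathcal U}\|_\infty\min\{\dim\mathcal U,\dim\mathcal V\},
$$
*then there is a deterministic subspace $\mathcal W\subseteq\mathcal V$ that is stable with probability at least $1-p$ and satisfies*
$$
\operatorname{dist}(u,\mathcal W)\le4\delta^{-1/2}\big(\operatorname{dist}(u,\mathcal V)+\operatorname{dist}(u,\mathcal U)\big)\qquad\text{for all }u\in L^2(\rho).
$$

*Proof.* Let $b$ be an orthonormal basis of $\mathcal V':=P_{\mathcal V}\mathcal U$, which has dimension $k\le\min\{\dim\mathcal U,\dim\mathcal V\}$. Apply $\Pi:=P_{\mathcal U}$ componentwise and set $f:=\Pi b$ and $g:=2b-\Pi b$. Then $|f|^2\le\mathfrak K_{\mathcal U}$ and $\int|g|^2\,\mathrm d\rho\le4k$. Hence
$$
\mathbb E\Big\|\frac1n\sum_{i}f(x_i)g(x_i)^\intercal-\int fg^\intercal\,\mathrm d\rho\Big\|_{\mathrm{Fro}}^2\le\frac{4k\|\mathfrak K_{\mathcal U}\|_\infty}{n}\le\frac{p\delta^2}4 .
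$$
With probability at least $1-p$, this deviation is at most $\delta/2$. In that event (6) gives
$$
\|v\|_n^2\ge(1-\tfrac\delta2)\|v\|^2-\operatorname{dist}(v,\mathcal U)^2\qquad\text{for all }v\in\mathcal V'.
$$
Apply part 1 of Lemma 1 to $\mathcal V'$ and $\mathcal U$ with $\tau^2=\delta/2$, and bound $\operatorname{dist}(u,\mathcal V')$ by part 2. The claim follows since $1+2/\tau\le4\delta^{-1/2}$. ∎

### 2.2 Adapting the reference space

With $\mathcal U=\mathcal S_h$, Theorem 2 already yields the additional error $\Delta(n,d)$ for $q=2$. For $q>2$ one can do better, because the reference space only has to be coarse where $\mathfrak K_{\mathcal V}$ is large. We locate this region by a Calderón–Zygmund stopping time argument. Polynomial approximation on cubes of locally adapted size also underlies the analysis of scattered points in [KS24].

The matrix Bernstein inequality would cost a logarithm here. Case (ii) of the next lemma avoids this loss. Much more general results of this kind are proved in [BH24]. We give a direct proof in Appendix A.

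**Lemma 3.** *Let $k\ge1$, $\ell:=\ln(ek)$ and $\lambda\in(0,1]$. Let $f,g:\mathcal X\to\mathbb R^k$ satisfy $\int ff^\intercal\mathrm d\rho\preceq I$ and $\int gg^\intercal\mathrm d\rho\preceq I$. Assume that either*

*(i) $|f|^2\le\lambda n/\ell$ and $|g|^2\le\lambda n/\ell$, or*

*(ii) $|f|^2\le\lambda^2n/\ell^4$ and $|g|^2\le\lambda n$.*

*Then, with an absolute constant $C$,*
$$
\mathbb E\Big\|\frac1n\sum_if(x_i)g(x_i)^\intercal-\int fg^\intercal\,\mathrm d\rho\Big\|_2\le C\sqrt\lambda .
$$

**Proposition 4.** *There is $\lambda=\lambda(\delta,p)>0$ with the following property. Let $\mathcal V\subseteq L^2([0,1]^m)$ have dimension $k\ge1$, put $\ell:=\ln(ek)$, and suppose that*
$$
\mathfrak K_{\mathcal V}\le\frac{\lambda n}{2\ell}+R\qquad\text{with}\qquad R\ge0,\quad\int R\,\mathrm d\rho\le t.
$$
*Then there is a deterministic subspace $\mathcal W\subseteq\mathcal V$ that is stable with probability at least $1-p$ and satisfies*
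$$
\operatorname{dist}(u,\mathcal W)\lesssim\operatorname{dist}(u,\mathcal V)+\Big(\frac{t+\ell^{3+a/r}}n\Big)^a\|u\|_{s,q}\qquad\text{for all }u\in W^{s,q}.
$$

*Proof.* The constants $\lambda,\gamma,\tau\in(0,1)$ are fixed below. Define
$$
A_1:=\{\mathfrak K_{\mathcal V}>\lambda n/\ell\}\ \supseteq\ A_2:=\{\mathfrak K_{\mathcal V}>\lambda n\}.
$$
Markov's inequality for $R$ gives
$$
\rho(A_1)\le\frac{2t\ell}{\lambda n},\qquad\rho(A_2)\le\frac{2t}{\lambda n}. \tag{7}
$$
We may assume that $(t+\ell^{3+a/r})/n$ is smaller than any given constant, since otherwise $\mathcal W=\{0\}$ works. Since $a\ge r$, we may thus assume that $\rho(A_2)\le\gamma$, and that the smallest dyadic volume $h_0\ge C_0\ell^4/(\lambda^2n)$ exists and is less than one. Let $\Pi:=P_{\mathcal S_{h_0}}$ and define a seminorm on $L^2(\rho)$ by
$$
[v]^2:=\|v\|_{A_2}^2+\|v-\Pi v\|_{A_1}^2\le2\|v\|^2.
$$

*Step 1: a lower bound for the empirical norm.* By (6),
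$$
v^2\ge v^2\chi_{\mathcal X\setminus A_1}+\big(2v\,\Pi v-(\Pi v)^2\big)\chi_{A_1\setminus A_2}.
$$
The integral of the right-hand side is at least $\|v\|^2-[v]^2$.

Express its three terms as quadratic forms in an orthonormal basis $b$ of $\mathcal V$. We have $|\Pi b|^2\le C_0/h_0\le\lambda^2n/\ell^4$. Hence case (i) of Lemma 3 applies to the first and the last term. Case (ii) applies to the mixed term, with $f=\Pi b$ and $g=b\chi_{A_1\setminus A_2}$. Choose $\lambda$ such that $4C\sqrt\lambda\le p\delta/2$. By Markov's inequality, with probability at least $1-p$,
$$
\|v\|_n^2\ge(1-\tfrac\delta2)\|v\|^2-[v]^2\qquad\text{for all }v\in\mathcal V. \tag{8}
$$

*Step 2: the reference space.* Call a dyadic cube $Q$ *marked* if
$$
\rho(A_2\cap Q)>\gamma\rho(Q),\qquad\text{or}\qquad\rho(Q)\le h_0\ \text{ and }\ \rho(A_1\cap Q)>\gamma\rho(Q).
$$
The cube $\mathcal X$ is not marked. Let $\mathcal Q$ be the family of maximal marked cubes. They are disjoint, and by the Lebesgue differentiation theorem they cover $A_1$ up to a null set. Define the closed subspace
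$$
\mathcal U:=\{v\in L^2(\rho): v|_Q\in\mathcal P\text{ for all }Q\in\mathcal Q\}.
$$
Its elements are unconstrained outside these cubes.

The cubes of $\mathcal Q$ that satisfy the first marking condition have total volume at most $\rho(A_2)/\gamma$. The others have volume at most $h_0$ each and total volume at most $\rho(A_1)/\gamma$. Applying (4) to both families and using (7), we find
$$
\operatorname{dist}(\mathcal F,\mathcal U)\lesssim\Big(\frac tn\Big)^a+\Big(\frac{\ell^4}n\Big)^r\Big(\frac{t\ell}n\Big)^{a-r}\le2\Big(\frac{t+\ell^{3+a/r}}n\Big)^a. \tag{9}
$$

*Step 3: the seminorm is small on $\mathcal U$.* Let $v\in\mathcal U$. The parent of any $Q\in\mathcal Q$ is unmarked. Therefore $\rho(A_2\cap Q)\le2^m\gamma\rho(Q)$, and (3) yields $\|v\|_{A_2}^2\le2^mC_0\gamma\|v\|^2$. For the same reason, $\rho(A_1\cap Q)\le2^m\gamma\rho(Q)$ for all $Q\in\mathcal Q$ with $\rho(Q)<h_0$.

Now let $Q'$ be a dyadic cube of volume $h_0$. If $Q'$ is contained in a cube of $\mathcal Q$, then $v=\Pi v$ on $Q'$. Otherwise $Q'$ is unmarked, and all cubes of $\mathcal Q$ that meet $Q'$ are strictly contained in it. In this case (3) gives
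$$
\|\Pi v\|_{A_1\cap Q'}^2\le C_0\gamma\|v\|_{Q'}^2\qquad\text{and}\qquad\|v\|_{A_1\cap Q'}^2\le2^mC_0\gamma\|v\|_{Q'}^2 .
$$
Summing over $Q'$, we obtain $[v]^2\le5\cdot2^mC_0\gamma\|v\|^2$.

*Step 4: selection.* Let $\mathcal W$ be given by part 1 of Lemma 1 for $\mathcal V$, $\mathcal U$ and $\tau$. For $w\in\mathcal W$,
$$
[w]\le[P_{\mathcal U}w]+[w-P_{\mathcal U}w]\le\big((5\cdot2^mC_0\gamma)^{1/2}+\sqrt2\,\tau\big)\|w\|.
$$
Choose $\gamma$ and $\tau$ such that the factor on the right is at most $\sqrt{\delta/2}$. Then (8) implies (1). The error bound follows from Lemma 1 and (9). ∎

### 2.3 An obstruction to selection

We now perturb a well-behaved space slightly in $L^2(\rho)$, so that all of its useful subspaces become unstable. The idea is to attach to each of $j$ basis functions a small oscillation on a common set $A$. If $A$ receives far fewer than $j$ sample points, these oscillations can interpolate any data in $A$ at almost no cost. The least squares problem then behaves as if $A$ had hardly been sampled. A small subset $Z\subseteq A$ is kept free of oscillations and is used to bias the fit.

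Let $\rho$ be non-atomic, and let $\mathcal S$ be a finite-dimensional space of bounded functions. Let $\varphi_0,\dots,\varphi_j\in\mathcal S$ be orthonormal, and suppose that $\varphi_0$ vanishes outside a set $A$ of measure $h$. Fix $\eta\in(0,1]$ and $\zeta\in[0,1)$.

By Lyapunov's convexity theorem [Rud91, Theorem 5.5], $A$ can be split into pieces that carry prescribed fractions of finitely many integrals simultaneously. We apply this to the integrals of $1$, of the elements of $\mathcal S$, and of their pairwise products. We obtain a set $Z\subseteq A$ that carries the fraction $\zeta$, and a partition of $Y:=A\setminus Z$ into $2^j$ pieces that each carry the fraction $2^{-j}(1-\zeta)$. If $\zeta=0$, we take $Z=\emptyset$.

Labelling the pieces of $Y$ by $\{\pm1\}^j$ defines functions $\xi_1,\dots,\xi_j:Y\to\{\pm1\}$. Set
$$
g_0:=\varphi_0(\chi_Z-\zeta),\qquad g_i:=\eta h^{-1/2}\xi_i\chi_Y\quad(1\le i\le j).
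$$
These functions are orthogonal to $\mathcal S$ and to each other, with $\|g_0\|^2\le\zeta$ and $\|g_i\|\le\eta$. Define
$$
Jf:=f+\sum_{i=0}^j(f,\varphi_i)g_i\quad(f\in\mathcal S),\qquad\mathcal V:=J\mathcal S.
$$
Then $\dim\mathcal V=\dim\mathcal S$ and
$$
P_{\mathcal S}Jf=f,\qquad\|Jf-f\|^2\le\zeta(f,\varphi_0)^2+\eta^2\sum_{i=1}^j(f,\varphi_i)^2. \tag{10}
$$

The *test functions* are $\varphi_0$ and the functions $j^{-1/2}\sum_{i=1}^j\varepsilon_i\varphi_i$ with $\varepsilon\in\{\pm1\}^j$. A subspace $\mathcal W\subseteq\mathcal V$ is *$\tau$-rich* if $\operatorname{dist}(f,\mathcal W)\le\tau$ for every test function $f$. Finally, put
$$
\sigma:=\eta\sqrt{\frac j{nh}},\qquad K:=\|\mathfrak K_{\mathcal S}\|_\infty\ln(e\dim\mathcal S),
$$
and consider the two parameter regimes

- **(I)** $\zeta=0$, $\ \sigma\ge1/\tau$ and $K\le n$;
- **(II)** $0<\zeta\le\tau^2$, $\ \sigma\ge1/(\tau\zeta)$ and $K\le\tau\zeta n$.

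**Proposition 5.** *There is $\tau=\tau(\delta,p)\in(0,1)$ such that, in either regime, the following holds with probability at least $1-p$. No $\tau$-rich subspace of $\mathcal V$ is stable. In regime (II), every $\tau$-rich subspace $\mathcal W$ moreover satisfies $\|\varphi_0-(\varphi_0)_{\mathcal W,n}\|>\tau$.*

The probabilistic input is collected in the next lemma, which is proved in Appendix B. The second inequality in (12) is an estimate of Kashin type [Kas77]. Let $N$ be the number of sample points in $Y$, and let $\Xi\in\{\pm1\}^{N\times j}$ contain the values of $\xi_1,\dots,\xi_j$ at these points.

**Lemma 6.** *There are $M\ge1$ and $\tau_0>0$, depending only on $p$, such that in either regime with $\tau\le\tau_0$ the following hold simultaneously with probability at least $1-p$:*
$$
\|f\|_n\le M\|f\|\quad\text{and}\quad\|f\|_{n,Z}\le M\sqrt\zeta\,\|f\|\qquad\text{for all }f\in\mathcal S, \tag{11}
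$$
$$
\|\Xi\|_2\le M\sqrt j\quad\text{and}\quad\|\Xi^\intercal y\|_{\ell^1}\ge\tfrac j2|y|\qquad\text{for all }y\in\mathbb R^N, \tag{12}
$$
$$
\|\varphi_0\|_{n,Z}^2\ge\zeta/2. \tag{13}
$$

*Proof of Proposition 5.* We work on the event of Lemma 6 and take $\tau$ sufficiently small in terms of $\tau_0$, $M$ and $\delta$. Note that $\sigma\ge1/\tau$ in both regimes. For $f\in\mathcal S$,
$$
Jf=\begin{cases}f-\zeta(f,\varphi_0)\varphi_0+\eta h^{-1/2}\sum_{i\ge1}(f,\varphi_i)\xi_i&\text{on }Y,\\ f+(1-\zeta)(f,\varphi_0)\varphi_0\chi_Z&\text{on }Y^c.\end{cases}
$$
Hence (11) and (12) imply
$$
\|Jf\|_{n,Y}\le2M\sigma\|f\|,\qquad\|Jf\|_{n,Y^c}\le2M\|f\|. \tag{14}
$$
Let $\mathcal W=J\mathcal W_0$ be $\tau$-rich, where $\mathcal W_0\subseteq\mathcal S$. By the first identity in (10), every test function $f$ has an approximant $f'\in\mathcal W_0$ with $\|f-f'\|\le\tau$.

*Step 1: interpolation in $Y$ is cheap.* We claim that for every $w\in\mathcal W$ there is $\tilde f\in\mathcal W_0$ such that
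$$
J\tilde f=w\ \text{ at all sample points in }Y,\qquad\|\tilde f\|\le8\sigma^{-1}\|w\|_{n,Y}. \tag{15}
$$
This is trivial if $N=0$. Otherwise let $E:\mathcal S\to\mathbb R^N$ map $f$ to the values of $n^{-1/2}Jf$ at these points. Given a unit vector $y\in\mathbb R^N$, let $f$ be the test function whose signs $\varepsilon$ are those of $\Xi^\intercal y$. By (11) and (12),
$$
y^\intercal Ef\ge\frac\eta{\sqrt{nhj}}\|\Xi^\intercal y\|_{\ell^1}-M\ge\frac\sigma2-M.
$$
By (14), its approximant satisfies $y^\intercal Ef'\ge\sigma(\frac12-3M\tau)\ge\sigma/4$, and $\|f'\|\le2$. Thus the adjoint of $E|_{\mathcal W_0}$ is bounded below by $\sigma/8$. Consequently $E|_{\mathcal W_0}$ has a right inverse of norm at most $8/\sigma$, which proves (15).

*Step 2: instability.* Let $f'\in\mathcal W_0$ be the approximant of $\varphi_0$, and put $w:=Jf'$. Since $J\varphi_0=(1-\zeta)\varphi_0$ on $Y$, we have $\|w\|_{n,Y}\le M+2M\sigma\tau$. So (15) provides $\tilde f$ with $\|\tilde f\|\le24M\tau$. The function
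$$
v:=J(f'-\tilde f)\in\mathcal W
$$
vanishes at all sample points in $Y$, and $\|f'-\tilde f-\varphi_0\|\le25M\tau$. On $Y^c$ we have $J\varphi_0=(2-\zeta)\varphi_0\chi_Z$. Using (10), (11) and (14), we obtain
$$
\|v\|\ge1-25M\tau,\qquad\|v\|_n\le2M\sqrt\zeta+50M^2\tau\le52M^2\tau .
$$
For small $\tau$ this violates (1).

*Step 3: the least squares error.* Assume (II). Write $\hat u=Jf$ for the least squares approximation of $\varphi_0$ in $\mathcal W$, and suppose that $\|\hat u-\varphi_0\|\le\tau$. Then $\|f-\varphi_0\|\le\tau$. On $Z$ we can therefore write $\hat u=2\varphi_0+f^\circ$, where $f^\circ\in\mathcal S$ and $\|f^\circ\|\le2\tau+\zeta\le3\tau$. By (11) and (13),
$$
(\hat u-\varphi_0,\hat u)_{n,Z}\ge2\|\varphi_0\|_{n,Z}^2-3\|\varphi_0\|_{n,Z}\|f^\circ\|_{n,Z}\ge(1-9M^2\tau)\zeta\ge\zeta/2 .
$$
Outside $A$ we have $(\hat u-\varphi_0)\hat u=\hat u^2\ge0$. Hence $(\hat u-\varphi_0,\hat u)_{n,Y^c}\ge\zeta/2$.

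Both $\|\hat u\|_n$ and $\|\hat u-\varphi_0\|_n$ are at most $\|\varphi_0\|_n\le M$. Apply (15) to $w=\hat u$. By (14), the resulting $\tilde f$ satisfies $\|J\tilde f\|_{n,Y^c}\le16M^2/\sigma$. We test the normal equations with $\hat u-J\tilde f\in\mathcal W$, which vanishes at the sample points in $Y$:
$$
0=(\hat u-\varphi_0,\hat u-J\tilde f)_{n,Y^c}\ge\frac\zeta2-\frac{16M^3}\sigma\ge\Big(\frac12-16M^3\tau\Big)\zeta .
$$
For small $\tau$ the right-hand side is positive, which is a contradiction. ∎

## 3 Theory

Throughout this section the points are uniformly distributed on $[0,1]^m$, and $s\in\mathbb N$, $2\le q\le\infty$.

### 3.1 Arbitrary dictionaries

**Theorem 7.** *Let $n,d\ge1$. Every space $\mathcal V\subseteq L^2([0,1]^m)$ of dimension at most $d$ has a deterministic subspace $\mathcal W$ that is stable with probability at least $1-p$ and satisfies*
$$
\operatorname{dist}(u,\mathcal W)\lesssim\operatorname{dist}(u,\mathcal V)+\Delta(n,d)\|u\|_{s,q}\qquad\text{for all }u\in W^{s,q}.
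$$
*For each fixed $u$, the same bound holds for $\|u-u_{\mathcal W,n}\|$ with probability at least $1-2p$.*

**Theorem 8.** *For every $L\ge1$ there is $c=c(L,m,s,q,\delta,p)>0$ with the following property. For all $n,d\ge1$ there are a space $\mathcal V$ of dimension at most $d$ and a function $u_0\in W^{s,q}$ such that, with probability at least $1-p$, every subspace $\mathcal W\subseteq\mathcal V$ with*
$$
\operatorname{dist}(u,\mathcal W)\le L\operatorname{dist}(u,\mathcal V)+c\,\Delta(n,d)\|u\|_{s,q}\qquad\text{for all }u\in W^{s,q} \tag{16}
$$
*is unstable and satisfies*
$$
\|u_0-(u_0)_{\mathcal W,n}\|>L\operatorname{dist}(u_0,\mathcal V)+c\,\Delta(n,d)\|u_0\|_{s,q}.
$$

The event in Theorem 8 is the same for all $\mathcal W$, so the subspace may be chosen after seeing the points. The least squares error is never smaller than $\operatorname{dist}(u,\mathcal W)$. On this event, therefore, no subspace of $\mathcal V$, stable or not, has a least squares error bounded by the right-hand side of (16) for all $u$. If $\mathcal W$ is deterministic, the offending $u$ is deterministic as well.

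*Proof of Theorem 7.* Proposition 4 applies to any space of dimension $k\ge1$, with $R$ its inverse Christoffel function and $t=k$. Since $\ell^{3+a/r}\lesssim k$, the additional error is $\lesssim(k/n)^a$. This settles the case $d\le n^{1/\theta}$.

Otherwise choose a dyadic volume $h\asymp n^{-1/\theta}$ and apply the same bound to $P_{\mathcal V}\mathcal S_h$, which has dimension $\lesssim n^{1/\theta}$. By part 2 of Lemma 1 and (5), this replacement adds an error of order $h^r\asymp n^{-r/\theta}=\Delta(n,d)$. The last assertion follows from (2). ∎

For the lower bounds we specify the functions in Section 2.3. Let $\varphi$ be the $s$-th derivative, in the first variable, of a tensor product B-spline of degree $2s$ with equispaced dyadic knots in $[0,1]$. Normalise it so that $\|\varphi\|=1$. Then $\varphi\in W^{s,\infty}(\mathbb R^m)$ is supported in $[0,1]^m$ and is orthogonal to all polynomials of degree less than $s$. It belongs to $\mathcal S_{h_\varphi}$ for a fixed dyadic volume $h_\varphi$.

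Call $j$ *admissible* if $1/(2j)$ is a dyadic volume less than one. For such $j$, tile one half of $[0,1]^m$ by $j$ dyadic cubes $Q_1,\dots,Q_j$ of equal volume. Let $A=Q_0$ be a dyadic cube of volume $h<1$ in the other half. Let $\varphi_i$ be the $L^2$-normalised copy of $\varphi$ on $Q_i$. Scaling gives
$$
\|\varphi_0\|_{s,q}\lesssim h^{-a},\qquad\Big\|j^{-1/2}\sum_{i=1}^j\varepsilon_i\varphi_i\Big\|_{s,q}\lesssim j^r. \tag{17}
$$
The vanishing moments and (4) give
$$
|(u,\varphi_0)|\lesssim h^a,\qquad\sum_{i=1}^j(u,\varphi_i)^2\lesssim j^{-2r}\qquad\text{for all }u\in\mathcal F. \tag{18}
$$
The constants in (17) and (18) depend only on $m,s,q$. From now on, $\tau$ is the constant of Proposition 5.

*Proof of Theorem 8.* Put $k:=\min\{d,n^{1/\theta}\}$, so that $\Delta(n,d)=(k/n)^a\le k^{-r}$. We take $u_0:=\varphi_0$.

Assume first that $k\ge k_0$ for a large constant $k_0$. Let $j$ be the largest admissible number with $j+1\le k$, and let $\mathcal S:=\operatorname{span}\{\varphi_0,\dots,\varphi_j\}$. Set $\eta:=\sqrt\zeta:=\tau/(2L)$, and let $h$ be the largest dyadic volume not exceeding $(\tau\zeta\eta)^2j/n$. Then $j\asymp k$, $h\asymp k/n$ and $\sigma\ge1/(\tau\zeta)$. The $\varphi_i$ have disjoint supports, so
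$$
\frac Kn\lesssim\frac{(k+n/k)\ln(ek)}n\le(k^{1-\theta}+k^{-1})\ln(ek).
$$
Hence regime (II) holds if $k_0$ is large enough.

Let $\mathcal V:=J\mathcal S$. By (10) and (17), every test function $f$ satisfies
$$
\operatorname{dist}(f,\mathcal V)\le\frac\tau{2L}\qquad\text{and}\qquad\|f\|_{s,q}\lesssim\max\{(n/k)^a,k^r\}=\Delta(n,d)^{-1}.
$$
For small $c$, the right-hand side of (16) is therefore at most $\tau$ for all test functions. Every $\mathcal W$ satisfying (16) is thus $\tau$-rich, and Proposition 5 gives both conclusions.

If $k<k_0$, let $h$ be the largest dyadic volume not exceeding $p/n$, and take $\mathcal V:=\operatorname{span}\{\varphi_0\}$. Now $\Delta(n,d)\|\varphi_0\|_{s,q}\lesssim1$. For small $c$ the right-hand side of (16) is less than one at $u=\varphi_0$, which forces $\mathcal W=\mathcal V$. With probability at least $1-p$ no sample point lies in $Q_0$. Then $\mathcal V$ is unstable, and the least squares approximation of $\varphi_0$ is zero. ∎

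### 3.2 Dictionaries with the optimal rate

One might hope that the obstruction disappears when $\mathcal V$ approximates the whole class well. The next theorem shows that it does not. Define
$$
\Omega(n,d):=d^{-r}\max\Big\{1,\frac{d^\theta}n\Big\}^{r/(2r+\theta)} .
$$

**Theorem 9.** *There is $L_0=L_0(m,s,q)$ such that the following holds for all $d\ge1$ and $n\ge d\ln(ed)$.*

1. *Let $L\ge1$. Every finite-dimensional $\mathcal V$ with $\operatorname{dist}(\mathcal F,\mathcal V)\le Ld^{-r}$ has a deterministic subspace $\mathcal W$ that is stable with probability at least $1-p$ and satisfies $\operatorname{dist}(\mathcal F,\mathcal W)\lesssim\Omega(n,d)$.*

2. *There is a space $\mathcal V$ with $\dim\mathcal V\le d$ and $\operatorname{dist}(\mathcal F,\mathcal V)\le L_0d^{-r}$ such that, with probability at least $1-p$, every stable subspace $\mathcal W\subseteq\mathcal V$ satisfies $\operatorname{dist}(\mathcal F,\mathcal W)\gtrsim\Omega(n,d)$.*

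3. *For every $\Lambda\ge1$ there is $C_\Lambda$, independent of $n$ and $d$, with the following property. If $C_\Lambda d\ln(ed)\le n\le d^\theta/C_\Lambda$, there are $u_0\in\mathcal F$ and a space $\mathcal V$ with $\dim\mathcal V\le d$ and $\operatorname{dist}(\mathcal F,\mathcal V)\le L_0d^{-r}$ such that, with probability at least $1-p$, every subspace $\mathcal W\subseteq\mathcal V$ satisfies*
$$
\max\big\{\operatorname{dist}(\mathcal F,\mathcal W),\ \|u_0-(u_0)_{\mathcal W,n}\|\big\}\ge\Lambda d^{-r}.
$$

*Proof.* For parts 1 and 2, put $k:=\min\{d,(d^{2r}n)^{1/(2r+\theta)}\}$, so that $\Omega(n,d)=k^{-r}$. When $k<d$, we have
$$
t:=(k/d)^{2r}k=nk^{-r/a}. \tag{19}
$$

*Part 1.* If $k=d$, then $n\ge d^\theta$, and Theorem 7 gives the claim because $n^{-r/\theta}\le d^{-r}$. So let $k<d$. We may assume that $n$ is large, since otherwise $d$ is bounded and $\mathcal W=\{0\}$ works.

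Let $\mathcal U$ be the space of tensor product splines of degree $s$ and class $C^{s-1}$ on a dyadic grid with cells of volume $\asymp1/k$. We use the following standard facts [Sch07]. First, $\dim\mathcal U\le\|\mathfrak K_{\mathcal U}\|_\infty\lesssim k$ and $\operatorname{dist}(\mathcal F,\mathcal U)\lesssim k^{-r}$. Second, the $L^2$-normalised B-splines $\beta_i$ form a Riesz basis of $\mathcal U$ with bounds independent of $k$. Third, $\|\sum_i\varepsilon_i\beta_i\|_{s,\infty}\lesssim k^{r+1/2}$ for all signs $\varepsilon_i$.

Let $(b_i)$ be an orthonormal basis of $\mathcal U$, and set $R:=\sum_i(b_i-P_{\mathcal V}b_i)^2$. Averaging over independent random signs gives
$$
\int R\,\mathrm d\rho\lesssim\sum_i\operatorname{dist}(\beta_i,\mathcal V)^2=\mathbb E\operatorname{dist}\Big(\sum_i\varepsilon_i\beta_i,\mathcal V\Big)^2\lesssim d^{-2r}k^{2r+1}=t.
$$
Apply part 1 of Lemma 1 with the roles of the two spaces exchanged and with threshold $1/2$. This gives $\mathcal U_0\subseteq\mathcal U$ with $\operatorname{dist}(\mathcal F,\mathcal U_0)\lesssim k^{-r}$ and $\|w\|^2\le\frac43\|P_{\mathcal V}w\|^2$ for all $w\in\mathcal U_0$.

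Let $\mathcal V':=P_{\mathcal V}\mathcal U_0$. By part 2 of Lemma 1, $\operatorname{dist}(\mathcal F,\mathcal V')\lesssim k^{-r}$. Since $(P_{\mathcal V}w)^2\le2w^2+2(w-P_{\mathcal V}w)^2$ pointwise, we also have
$$
\mathfrak K_{\mathcal V'}\le3\mathfrak K_{\mathcal U}+3R .
$$
Because $d\le n$, we have $k\le n^{(2r+1)/(2r+\theta)}$, and this exponent is less than one. Hence $n/k$, and also $t\ge n/k$, grow at least like a positive power of $n$. For large $n$, Proposition 4 therefore applies to $\mathcal V'$, and its logarithmic term is dominated by $t$. By (19), the additional error is $\lesssim(t/n)^a=k^{-r}$.

*Part 2.* Let $\mathcal S:=\mathcal S_{h_*}$, where $h_*$ is the smallest dyadic volume with $C_0/h_*\le d$. If there is none, then $d$ is bounded and we put $\mathcal S:=\{0\}$. By (5), $\dim\mathcal S\le d$ and $\operatorname{dist}(\mathcal F,\mathcal S)\lesssim d^{-r}$. Let $c_1\in(0,1)$ be a small constant.

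If $k\ge c_1d$, take $\mathcal V:=\mathcal S$ and choose an admissible $j\asymp d$ with $j\ge2d$. For every $\mathcal W$ of dimension at most $d$,
$$
\mathbb E\operatorname{dist}\Big(j^{-1/2}\sum_{i=1}^j\varepsilon_i\varphi_i,\mathcal W\Big)^2\ge1-\frac dj\ge\frac12 .
$$
With (17) this gives $\operatorname{dist}(\mathcal F,\mathcal W)\gtrsim d^{-r}\asymp\Omega(n,d)$.

If $k<c_1d$, let $j$ be the smallest admissible number with $j\ge k$. Put $\eta:=(k/d)^r$ and $\zeta:=0$. Let $h$ be the largest dyadic volume less than one that does not exceed $\tau^2\eta^2j/n$. By (19), $h\asymp k^{-r/a}\ge1/k$. For small $c_1$, the grid of $\mathcal S$ is thus fine enough that all $\varphi_i$ belong to $\mathcal S$. Moreover $\sigma\ge1/\tau$ and $K\le d\ln(ed)\le n$, so regime (I) holds.

Let $\mathcal V:=J\mathcal S$. Approximating $u\in\mathcal F$ by $JP_{\mathcal S}u$ and using (10) and (18), we get
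$$
\operatorname{dist}(\mathcal F,\mathcal V)\le C(m,s,q)\big(d^{-r}+\sqrt\zeta\,h^a+\eta j^{-r}\big)\le L_0d^{-r}. \tag{20}
$$
By (17), all test functions have Sobolev norm $\lesssim k^r$. By Proposition 5, with probability at least $1-p$, a stable subspace is not $\tau$-rich. Its error on $\mathcal F$ is therefore $\gtrsim k^{-r}$.

*Part 3.* Use the same $\mathcal S$. Let $\kappa\in(0,1)$ be a small constant depending on $\Lambda$, and now set $k:=\kappa d$ and $\eta:=\sqrt\zeta:=\tau\kappa^r$. For large $C_\Lambda$, the assumed range of $n$ forces $k\ge1$. Let $j$ be the smallest admissible number with $j\ge k$. Let $h$ be the largest dyadic volume less than one that does not exceed $k^{-r/a}$.

For small $\kappa$ all $\varphi_i$ belong to $\mathcal S$. The bound (20) holds for $\mathcal V:=J\mathcal S$, since each of its three terms is at most $d^{-r}$. We have $\sigma^2\ge\tau^2\kappa^{2r+\theta}d^\theta/n$ and $K\le d\ln(ed)$, so regime (II) holds for large $C_\Lambda$.

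By (17), all test functions have Sobolev norm at most $C_1k^r$, where $C_1$ does not depend on $\kappa$. Put $u_0:=\varphi_0/(C_1k^r)$. If $\mathcal W$ is not $\tau$-rich, then $\operatorname{dist}(\mathcal F,\mathcal W)\ge\tau/(C_1k^r)$. If it is $\tau$-rich, Proposition 5 gives the same lower bound for $\|u_0-(u_0)_{\mathcal W,n}\|$. It remains to choose $\kappa$ with $\tau\kappa^{-r}/C_1\ge\Lambda$. ∎

**Remark 10.** Consider $H^1([0,1])$, where $r=1$ and $\theta=2$. Optimal sampling attains the error $\mathcal O(1/d)$ of an order-optimal dictionary with $\mathcal O(d\ln d)$ points. With $n\asymp d\ln(ed)$ uniform points, in the range of Theorem 9, the best stable subspace has worst-case error of order $d^{-3/4}\ln(ed)^{-1/4}$.

## 4 Discussion

The results confirm the intuition of [TN24] that the peaked part of a dictionary can be discarded when the target function is smooth. They also show its limit. Peaks of small norm can be attached to the useful functions in such a way that no linear subspace separates the two.

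**Other estimators.** The lower bounds concern least squares in subspaces of $\mathcal V$. They do not reflect a lack of information in the points, which are nearly optimal for Sobolev classes [KS24]. For instance, one can fit $u$ in $\mathcal S_h$ with $h\asymp\ln(n)/n$ and then project the result onto $\mathcal V$. By (2) and (5), the additional error is of order $(\ln(n)/n)^r$. For $q=2$ and $d\ge\sqrt n$, subspace selection achieves only half of this exponent.

Theorem 8 does cover truncated singular value decompositions, provided that the retained subspace depends only on the points. It does not cover a selection that uses the values of $u$.

**Information needed for the selection.** Our subspaces are defined through exact inner products and level sets of $\mathfrak K_{\mathcal V}$. They require no evaluations of $u$, but we make no claim about the cost of computing them.

Some information beyond a sample from $\rho$ is indispensable. A sample of any prescribed size is unlikely to distinguish the dictionaries $\{1\}$ and $\{1+\rho(A)^{-1}\chi_A\}$ when $\rho(A)$ is small enough. The first must be kept in order to approximate constants, while the second is unstable.

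**Scope.** We have treated $\delta$ and $p$ as constants and have not optimised the dependence on them. The dictionaries in the lower bounds are constructed for the purpose and depend on $n$, so a particular dictionary may allow a much better selection. Theorem 2 applies to other measures and regularity classes whenever suitable reference spaces exist. We have not determined the sharp rates there, nor for $q<2$.

## A Proof of Lemma 3

We use two inequalities from [Tro15, Theorems 5.1.1 and 4.1.1]. Independent random $k\times k$ matrices with $0\preceq X_i\preceq\beta I$ satisfy
$$
\mathbb E\Big\|\sum_iX_i\Big\|_2\le2\Big\|\sum_i\mathbb EX_i\Big\|_2+\beta\ln k. \tag{21}
$$
Fixed $k\times k$ matrices $B_i$ and independent random signs $\varepsilon_i$ satisfy
$$
\mathbb E\Big\|\sum_i\varepsilon_iB_i\Big\|_2\le\sqrt{2\ln(2k)}\,\max\Big\{\Big\|\sum_iB_iB_i^\intercal\Big\|_2,\Big\|\sum_iB_i^\intercal B_i\Big\|_2\Big\}^{1/2}. \tag{22}
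$$
In this appendix, $C$ denotes absolute constants.

*Proof.* Put $f_i:=n^{-1/2}f(x_i)$ and $g_i:=n^{-1/2}g(x_i)$, and define
$$
\Phi:=\Big\|\sum_if_if_i^\intercal\Big\|_2,\qquad\Gamma:=\Big\|\sum_ig_ig_i^\intercal\Big\|_2,\qquad T:=\sum_i\varepsilon_if_ig_i^\intercal .
$$
By symmetrisation it suffices to show that $\mathbb E\|T\|_2\le C\sqrt\lambda$. We write $\mathbb E_\varepsilon$ for the expectation over all random signs, with the points fixed.

In case (i), (21) gives $\mathbb E\Phi\le3$ and $\mathbb E\Gamma\le3$, while (22) gives $\mathbb E_\varepsilon\|T\|_2\le\sqrt{2\lambda(\Phi+\Gamma)}$. The claim follows.

In case (ii), we have $|f_i|^2\le\alpha:=\lambda^2/\ell^4$ and $|g_i|^2\le\lambda$. Now (21) gives $\mathbb E\Phi\le3$ and $\mathbb E\Gamma\le3\ell$. Expand
$$
TT^\intercal=\sum_i|g_i|^2f_if_i^\intercal+\sum_{i\ne l}\varepsilon_i\varepsilon_l(g_i^\intercal g_l)f_if_l^\intercal .
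$$
The first sum has norm at most $\lambda\Phi$. In the second sum, decoupling [PG99, Theorem 3.1.1] allows us to replace the signs $\varepsilon_l$ by an independent copy $\varepsilon_l'$, at the cost of an absolute factor in the expected norm. Thus
$$
\mathbb E_\varepsilon\|T\|_2^2\le\lambda\Phi+C\,\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_if_iy_i^\intercal\Big\|_2,\qquad y_i:=\sum_{l\ne i}\varepsilon_l'(g_i^\intercal g_l)f_l .
$$

We need two bounds on the vectors $y_i$. The Gramian of the $g_i$ with its diagonal removed is a difference of two positive semi-definite matrices of norm at most $\Gamma$, so its norm is at most $\Gamma$. Hence
$$
\Big\|\sum_iy_iy_i^\intercal\Big\|_2\le\Gamma^2\Phi .
$$
Next, $\mathbb E_\varepsilon|y_i|^2\le\alpha\Gamma|g_i|^2$. We also have $\sum_i|g_i|^{2\ell}\le k\Gamma^\ell$, because $|g_i|^2\le\Gamma$ and $\sum_i|g_i|^2\le k\Gamma$. The Khintchine–Kahane inequality [LT91, Chapter 4] states that $(\mathbb E_\varepsilon|y_i|^{2\ell})^{1/\ell}\le C\ell\,\mathbb E_\varepsilon|y_i|^2$. Since $k^{1/\ell}\le e$, it follows that
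$$
\mathbb E_\varepsilon\max_i|y_i|\le\Big(\sum_i\mathbb E_\varepsilon|y_i|^{2\ell}\Big)^{1/(2\ell)}\le C\sqrt{\ell\alpha}\,\Gamma .
$$

Apply (22) to $B_i=f_iy_i^\intercal$, conditionally on $\varepsilon'$. The two bounds give
$$
\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_if_iy_i^\intercal\Big\|_2\le\sqrt{2\ell}\,\Big(\sqrt\Phi\ \mathbb E_\varepsilon\max_i|y_i|+\sqrt\alpha\,\Gamma\sqrt\Phi\Big)\le C\ell\sqrt\alpha\,\Gamma\sqrt\Phi .
$$
As $\ell\sqrt\alpha=\lambda/\ell$, we obtain $\mathbb E_\varepsilon\|T\|_2^2\le\lambda(\Phi+C\sqrt\Phi\,\Gamma/\ell)$. Taking square roots and using the Jensen and Cauchy–Schwarz inequalities, we conclude that
$$
\mathbb E\|T\|_2\le\sqrt\lambda\,\Big((\mathbb E\Phi)^{1/2}+C(\mathbb E\Phi)^{1/4}(\mathbb E\Gamma/\ell)^{1/2}\Big)\le C\sqrt\lambda .\qquad∎
$$

## B Proof of Lemma 6

*Proof.* We show that each of the five inequalities fails with probability at most $p/5$.

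*Inequalities (11).* Apply (21) in an orthonormal basis of $\mathcal S$. Since $\|f\|_Z^2=\zeta\|f\|_A^2$ for $f\in\mathcal S$, we obtain
$$
\mathbb E\sup_{\|f\|=1}\|f\|_n^2\le2+\frac Kn\le3,\qquad\mathbb E\sup_{\|f\|=1}\|f\|_{n,Z}^2\le2\zeta+\frac Kn .
$$
In regime (II) the last expression is at most $3\zeta$. In regime (I) the set $Z$ is empty. Markov's inequality gives (11) for large $M$.

*Inequalities (12).* We have $\mathbb EN\le nh\le j/\sigma^2\le\tau^2j$. Condition on which sample points lie in $Y$. The pieces of $Y$ have equal measure, so the entries of $\Xi$ are independent random signs. Their matrix has conditional expected norm at most $C(\sqrt N+\sqrt j)$ [Ver18, Theorem 4.4.5]. Hence $\mathbb E\|\Xi\|_2\le2C\sqrt j$, and Markov's inequality gives the first bound.

For the second bound we may assume $N\ge1$. Let $c_1,\dots,c_j$ be the columns of $\Xi$, and let $y$ be a unit vector. The variable $c_i^\intercal y$ has second moment one and fourth moment at most three. Hölder's inequality therefore gives $\mathbb E|c_i^\intercal y|\ge3^{-1/2}$. By symmetrisation and the contraction principle [LT91, Theorem 4.12], still conditionally,
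$$
\mathbb E\sup_{|y|=1}\Big|\sum_{i=1}^j\big(|c_i^\intercal y|-\mathbb E|c_i^\intercal y|\big)\Big|\le4\,\mathbb E\Big|\sum_{i=1}^j\varepsilon_ic_i\Big|\le4\sqrt{jN}.
$$
The unconditional expectation is thus at most $4\tau j$. For small $\tau_0$, the supremum exceeds $(3^{-1/2}-\frac12)j$ with probability at most $p/5$.

*Inequality (13).* This is trivial in regime (I). In regime (II), $\|\varphi_0\|_{n,Z}^2$ has mean $\zeta$ and variance at most $\|\varphi_0\|_\infty^2\zeta/n\le K\zeta/n\le\tau\zeta^2$. By Chebyshev's inequality, (13) fails with probability at most $4\tau$, which is at most $p/5$ for small $\tau_0$. ∎
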